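# How many basis functions does a dynamic spatio-temporal model need for high and low extremes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoo, Zhang, Wikle and Opitz (2025) describe high and low extremes by a linear dynamic model with $K$ basis functions and regime-switching innovations. We ask how large $K$ must be for the stationary model with stable innovations to reproduce arbitrary four-quadrant tail dependence coefficients at $N$ sites and lags $0,\dots,H$. Every admissible collection of coefficients can be approximated, but the worst-case cost of arbitrary accuracy is exponential in $NH$. At lag zero, $4N^2$ basis functions suffice. With one further lag, the necessary number is $3^N$ up to a polynomial factor. For a prescribed accuracy $\varepsilon$, the worst-case cost is $NH/\varepsilon$ up to a factor of order $\log^3(1/\varepsilon)$. This last statement assumes tail indices bounded away from zero, $N\ge4\log_3(3NH)$, and $\varepsilon$ between $e^{-NH/3}$ and a small multiple of $1/(NH)$.

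## 1 Introduction

An environmental extreme at one place can be followed by an extreme of either sign at another. Yoo et al. (2025) model such behaviour by a basis expansion whose coefficients follow a vector autoregression with occasional heavy-tailed innovations. They compute the tail dependence coefficients in all four quadrants, and present the resulting flexibility as a partial answer to a question of Krock et al. (2023). The practical value of their model depends on the number $K$ of basis functions being moderate. We study how far its flexibility extends, and what it costs in $K$.

For covariances the answer is classical. Any non-degenerate autocovariances of an $N$-variate series up to lag $H$ are reproduced by a stable autoregression with $NH$ states (Whittle, 1963).

For tail dependence, the literature mainly concerns which coefficients are possible. Embrechts et al. (2016) and Fiebig et al. (2017) characterize tail dependence matrices through binary variables. Shyamalkumar and Tao (2020) study parametric families, including Toeplitz ones, and Janßen et al. (2023) prove that recognizing such matrices is NP-complete. General approximating classes include moving maxima (Smith and Weissman, 1996) and linear constructions (Cooley and Thibaud, 2019). Outside extreme value theory, Goldstein et al. (2017) show that prescribing the entire law of a block of a stationary sequence can force very long periods. We prescribe only pairs, and we bound state dimension, which can be far smaller than period. We know of no earlier lower bound for this problem.

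We make three contributions, all for the stationary model with stable innovations.

First, the model is universal. Every array of coefficients in the relative interior of the admissible set is attained with $K\le4N^2(H+1)3^{NH}$.

Second, this exponential cost is necessary. When $(N-5)H\ge2$, some arrays cannot be approached unless $K\ge3^{(N-5)H}-1$, whatever the tail indices. The base $3$ is therefore sharp as $N\to\infty$; it counts the states high, low and neither. Exponential growth persists for a single site with $H$ large. It also persists for upper tails alone when $N$ is large compared with $\log H$.

Third, under the restrictions given in the abstract, accuracy $\varepsilon$ costs $NH/\varepsilon$ basis functions up to logarithms.

The lower bounds use pairwise coefficients to force the exceedances of a process to run a counter or a shift register. Several ingredients are borrowed: squared linear constraints as pair interactions (e.g., Lucas, 2014), computation enforced by local rules (e.g., Robinson, 1971), Hankel ranks (Ho and Kalman, 1966), and spectral bounds on approximate rank and sign rank (Klivans and Sherstov, 2010; Forster et al., 2001).

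Section 2 describes the admissible coefficients and Section 3 the model. Section 4 states the results and gives the main example, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Background on four-quadrant tail dependence

Signs $a,b\in\{+1,-1\}$ denote the upper and lower tails. Put $D=4N^2(H+1)$.

**Definition 1 (Tail dependence array).** Let $(\boldsymbol X_t)$ be a strictly stationary $N$-variate process with continuous margins $F_i$. Set $E^{+}_{it}(p)=\{F_i(X_{it})>1-p\}$ and $E^{-}_{it}(p)=\{F_i(X_{it})<p\}$. Its *array* $\chi\in\mathbb R^D$ has entries
$$
\chi^{ab}_{ij}(h)=\lim_{p\downarrow0}p^{-1}\Pr\{E^a_{i0}(p)\cap E^b_{jh}(p)\},\qquad 0\le h\le H,
$$
provided these limits exist. The set of all such arrays is $\mathcal T_{N,H}$. Distances between arrays are measured in the maximum norm.

These entries are extremograms in the sense of Davis and Mikosch (2009). They depend only on whether each observation is high, low or neither. Accordingly, let $\Omega$ be the set of sequences $z:\mathbb Z\to\{-1,0,1\}^N$ that are not identically zero, and let $(Sz)(t)=z(t+1)$.

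**Definition 2 (Exceedance measure).** An *exceedance measure* is an $S$-invariant Borel measure $\mu$ on $\Omega$ with $\mu\{z_i(0)=a\}=1$ for all $i$ and $a$. Its array has entries $\mu\{z_i(0)=a,\ z_j(h)=b\}$.

For $\zeta\in\Omega$ with a given period $P$, write $\mu_\zeta=\sum_{s=0}^{P-1}\delta_{S^s\zeta}$. The next lemma combines the binary representation of Fiebig et al. (2017) with the cycle decomposition in Goldstein et al. (2017, Theorem 6).

**Lemma 2.1.** *The following are equivalent:*

1. *$\chi\in\mathcal T_{N,H}$;*
2. *$\chi$ is the array of an exceedance measure;*
3. *$\chi$ is the array of an exceedance measure $\sum_m\theta_m\mu_{\zeta_m}$ with at most $D$ terms, weights $\theta_m>0$, and periods at most $3^{NH}$.*

*In particular, $\mathcal T_{N,H}$ is a convex polytope.*

## 3 The stationary extreme dynamic model

Following Yoo et al. (2025), consider
$$
\boldsymbol Y_t=\boldsymbol\Phi\boldsymbol\alpha_t+\boldsymbol\epsilon_t,\qquad
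\boldsymbol\alpha_t=\boldsymbol M\boldsymbol\alpha_{t-1}+\boldsymbol\omega_t .
$$
Here $\boldsymbol\Phi\in\mathbb R^{N\times K}$ is arbitrary, $\boldsymbol M\in\mathbb R^{K\times K}$ has spectral radius below one, and $\boldsymbol\epsilon_t$ is independent Gaussian noise.

The regime labels $u_{kt}\in\{0,1\}$ form a stationary process with $p_k=\Pr(u_{kt}=1)$. Given the labels, the innovations are independent. The innovation $\omega_{kt}$ is non-degenerate Gaussian if $u_{kt}=0$. If $u_{kt}=1$, it has the stable law $\mathcal S(\lambda_k,\kappa_k,\nu_k,0)$, with $0<\lambda_k<2$ and $|\kappa_k|<1$. Labels fixed in time correspond to $p_k\in\{0,1\}$.

A *shock* is a pair $v=(k,\varsigma)$ with $p_k>0$ and $\varsigma=\pm1$. Its index, weight and response at site $i$ are
$$
\lambda_v=\lambda_k,\qquad \pi_v=p_k\nu_k^{\lambda_k}(1+\varsigma\kappa_k),\qquad \psi^v_i(t)=\varsigma(\boldsymbol\Phi\boldsymbol M^t)_{ik}\quad(t\ge0),
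$$
with $\psi_i^v(t)=0$ for $t<0$. We assume that every site responds to some shock, and put $\lambda_{(i)}=\min\{\lambda_v:\psi^v_i\not\equiv0\}$. Throughout, a *model* is the stationary solution under these assumptions.

Define
$$
g^v_{ia}(t)=\frac{\pi_v\{a\psi^v_i(t)\}_+^{\lambda_v}}{m_{ia}}\,\mathbf 1\{\lambda_v=\lambda_{(i)}\},
$$
where $m_{ia}>0$ is chosen so that $\sum_v\sum_tg^v_{ia}(t)=1$. The following is the stationary counterpart of Theorems 4.1 and 4.2 of Yoo et al. (2025).

**Lemma 3.1.** *The array of a model is*
$$
\chi^{ab}_{ij}(h)=\sum_v\sum_{t\ge0}\min\{g^v_{ia}(t),\,g^v_{jb}(t+h)\}.\tag{1}
$$

## 4 Theoretical limits of the model

### 4.1 Universality

**Theorem 4.1 (Sufficient numbers of basis functions).** *Fix $\lambda\in(0,2)$.*

*(a) For $N\ge1$ and $H\ge0$, every $\chi$ in the relative interior of $\mathcal T_{N,H}$ is the array of a model with $K\le4N^2(H+1)3^{NH}$.*

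*(b) For $H\ge1$ and $0<\varepsilon\le1/N$, every $\chi\in\mathcal T_{N,H}$ is within $\varepsilon$ of the array of a model with $K\le10NH/\varepsilon$.*

*In both cases all tail indices can equal $\lambda$, and $\boldsymbol M$ can be non-defective.*

### 4.2 Exponential lower bounds

**Theorem 4.2 (Necessary numbers of basis functions).** *Suppose that either*

*(a) $(N-5)H\ge2$ and $P=3^{(N-5)H}-1$, or*

*(b) $N\ge1$, $H\ge1300$ and $P=3^{\lfloor H/325\rfloor-2}-1$.*

*Then there are $\chi^*\in\mathcal T_{N,H}$ and $\varepsilon_0=\varepsilon_0(N,H)>0$ such that every model with array within $\varepsilon_0$ of $\chi^*$ has $K\ge P$.*

Let $K^*(N,H)$ be the least $K$ for which the arrays of models with at most $K$ basis functions are dense in $\mathcal T_{N,H}$. The two theorems show that $\log K^*(N,H)\asymp NH$ as $NH\to\infty$. For $N\ge7$ they give
$$
K^*(N,0)\le4N^2,\qquad 3^{N-5}-1\le K^*(N,1)\le8N^2\,3^N .
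$$
The obstruction covers a relatively open set. By Theorem 4.1(a), it therefore includes arrays produced by the model itself with a larger $K$.

### 4.3 The cost of a prescribed accuracy

**Theorem 4.3 (Near-optimality of $NH/\varepsilon$).** *There is an absolute constant $c>0$ with the following property. Let $\lambda_0\in(0,2)$, $H\ge1$, $N\ge4\log_3(3NH)$ and*
$$
e^{-NH/3}\le\varepsilon\le\frac{10^{-6}\lambda_0}{NH}.
$$
*Then there is $\chi^\circ\in\mathcal T_{N,H}$ such that every model with all $\lambda_k\ge\lambda_0$ and array within $\varepsilon$ of $\chi^\circ$ satisfies*
$$
K\ge\frac{c\,\lambda_0NH}{\varepsilon\log^3(1/\varepsilon)}.
$$

### 4.4 Upper tails alone

If only upper–upper coefficients are prescribed, a strongly skewed innovation leaves the negative part of its response almost unconstrained. The cost is nevertheless exponential.

**Theorem 4.4 (Lower bound for the upper tail).** *Suppose that $n=(\lfloor N/2\rfloor-2\lceil\log_3(NH)\rceil)H\ge2$. There are an array in $\mathcal T_{N,H}$ and $\varepsilon_0=\varepsilon_0(N,H)>0$ such that every model matching its upper–upper entries within $\varepsilon_0$ has $K\ge3^{(n-1)/2}-2$.*

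### 4.5 Example: exceedances that count

The array in Theorem 4.2(a) uses $q=N-5$ digit sites $x_0,\dots,x_{q-1}$ and five further sites $y,y',w,w',f$. Put $B=3^q$ and
$$
Z(t)=\sum_{i<q}3^ix_i(t),\qquad e(t)=y(t)-y'(t),\qquad c(t)=w(t)-w'(t).
$$
Thus $Z(t)$ is a balanced base-$B$ digit. We use $e$ as a clock, $c$ as a carry and $f$ as a flag. Impose the following rules at every $t$.

- **(R1)** $Z(t)+c(t)+e(t)=Z(t+H)+Bc(t+1)$.
- **(R2)** $e(t+H)=e(t)$.
- **(R3)** If $f(t)\ne0$, then $w(t)=w'(t)=0$, the sites $x_i$ and $y'$ vanish on $[t,t+H)$, and $y$ vanishes on $(t,t+H)$.

Each rule can be enforced through pairwise coefficients at lags up to $H$. Starting from $f(0)=y(0)=1$, the rules increment an $H$-digit counter every $H$ steps. At multiples of $H$, the flag cannot reappear until the counter wraps around. Some response of the model must therefore contain a spike with exponentially long quiet stretches on both sides, and this requires exponentially many states.

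For instance, $N=10$ and $H=1$ already give an array requiring $K\ge242$. For comparison, Yoo et al. (2025) use $K=170$ for $918$ sites.

## 5 Discussion and conclusion

The stationary stable model can approximate every four-quadrant dependence structure on finitely many sites and lags. In general it cannot do so while remaining low-dimensional. The jump from polynomial to exponential cost occurs at the first temporal lag, and neither stationary regime switching nor unequal tail indices removes it.

These are worst-case statements, and they do not imply a poor fit to any particular dataset. They do not cover variance-gamma innovations or non-stationary labels. Open questions include the logarithmic gap in Theorem 4.3, the order of $K$ when $\varepsilon\gg1/(NH)$, and the exact exponential rate for a single site. Our lower bounds rest on the linearity of the state equation, which gives a concrete reason to study the nonlinear extensions that Yoo et al. (2025) suggest.

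## Appendix A. Arrays and level sets

### A.1 Proof of Lemma 2.1

Let $\mu$ be an exceedance measure. Consider the de Bruijn graph whose vertices are the words of length $H$ over $\{-1,0,1\}^N$ and whose edges are the non-zero words of length $H+1$. Weight each edge by its $\mu$-mass, which is finite.

By invariance, inflow equals outflow at every non-zero vertex, and hence also at the zero vertex. The weights are therefore a non-negative combination of simple cycles. Each cycle spells a sequence $\zeta$ of period at most $3^{NH}$. So the array of $\mu$ lies in the cone generated by the arrays of these finitely many $\mu_\zeta$. Carathéodory's theorem gives 2 ⇒ 3. It also follows that the arrays in 2 form a polytope, namely the section of this cone on which all $\chi^{aa}_{ii}(0)=1$.

For 1 ⇒ 2, take $p<1/2$ and let $z_i(t)=a$ on $E^a_{it}(p)$, with $z_i(t)=0$ otherwise. The law of $z$, restricted to $\Omega$ and divided by $p$, is an exceedance measure. Let $p\downarrow0$ and use closedness of the polytope.

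For 3 ⇒ 1, draw $z$ from the normalized finite measure and an independent uniform $U$ on $(0,1)$. Put $X_{it}=(1+U)z_i(t)$ if $z_i(t)\neq0$, and $X_{it}=U$ otherwise. This process has array $\chi$. ∎

### A.2 Proof of Lemma 3.1

We use the regular variation of stable vectors (Samorodnitsky and Taqqu, 1994, Section 4.4). Let $(S_1,S_2)=\sum_l(b_{1l},b_{2l})\omega_l$, with independent $\omega_l\sim\mathcal S(\lambda,\kappa_l,\nu_l,0)$, bounded scales and geometrically decaying coefficients. Then, for $x_1,x_2>0$ and a constant $c_\lambda>0$,
$$
x^\lambda\Pr(S_1>xx_1,\,S_2>xx_2)\to c_\lambda\sum_{l,\varsigma}\nu_l^\lambda(1+\varsigma\kappa_l)\min_{r=1,2}\{(\varsigma b_{rl})_+/x_r\}^\lambda .
$$

Given the labels, $(Y_{i0},Y_{jh})$ is a Gaussian vector plus one such vector for each tail index. All scale and location parameters are bounded uniformly in the labels. Components of larger index have negligible tails. If $\lambda_{(i)}=\lambda_{(j)}$, dominated convergence over the labels gives the marginal and joint tails, and hence (1).

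Suppose instead that, say, $\lambda_{(i)}<\lambda_{(j)}$, and let $S$ be the part of $Y_{i0}$ with index $\lambda_{(i)}$. Up to probability $o(p)$, the event $E^a_{i0}(p)$ is contained in an event $\{|S|>x_p\}$ whose conditional probability is uniformly $O(p)$. Since $S$ and $Y_{jh}$ are conditionally independent, the coefficient is zero. So is the right side of (1). ∎

### A.3 Three tools

**(T1) Level sets.** For a shock $v$ and $r>0$, let $z^{v,r}_i(t)=a$ if $g^v_{ia}(t)>r$, and let $z^{v,r}_i(t)=0$ if neither sign qualifies. These sequences vanish at negative times. By (1), the restriction to $\Omega$ of
$$
\mu=\sum_v\sum_{s\in\mathbb Z}\int_0^\infty\delta_{S^sz^{v,r}}\,dr\tag{2}
$$
is an exceedance measure with the same array as the model.

**(T2) Rank.** A matrix with rows indexed by pairs $(i,t)$, columns indexed by pairs $(v,t')$, where $t,t'\ge0$, and entries $\psi^v_i(t+t')$ has rank at most $K$. This holds because $\boldsymbol\Phi\boldsymbol M^{t+t'}=(\boldsymbol\Phi\boldsymbol M^t)\boldsymbol M^{t'}$.

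**(T3) Linear rules.** For an exceedance measure $\mu$ with array $\chi$,
$$
\int z_i(0)z_j(h)\,d\mu=\sum_{a,b}ab\,\chi^{ab}_{ij}(h).
$$
Let $\mathcal L(z)=\sum_i\sum_{h=0}^H\gamma_{ih}z_i(h)$ have integer coefficients and vanish almost everywhere for some exceedance measure. If the array of $\mu$ is within $\varepsilon\ge0$ of the array of that measure, expanding the square gives
$$
\mu\{\mathcal L\ne0\}\le\int\mathcal L^2\,d\mu\le4\varepsilon\Big(\sum_{i,h}|\gamma_{ih}|\Big)^2.
$$

## Appendix B. Proof of Theorem 4.1

**(a)** Represent $\chi\in\mathcal T_{N,H}$ as in part 3 of Lemma 2.1. For each $\zeta_m$, introduce basis functions indexed by the residues $k$ modulo its period. On the corresponding unit vectors set
$$
\boldsymbol M\boldsymbol e_k=\rho\boldsymbol e_{k+1},\qquad \boldsymbol\Phi\boldsymbol e_k=\zeta_m(k),
$$
and take $p_k=1$, $\nu_k^\lambda=\theta_m$ and $\kappa_k=\kappa$, where $0<\rho,\kappa<1$. Then $K\le D3^{NH}$. The matrix $\boldsymbol M$ is $\rho$ times a permutation matrix, so it is non-defective.

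Here $m_{ia}=2/(1-\rho^\lambda)$. By (1), the model has array
$$
(\Lambda\chi)^{ab}_{ij}(h)=\rho^{\lambda h}\Big\{\tfrac{1+\kappa}2\chi^{ab}_{ij}(h)+\tfrac{1-\kappa}2\chi^{-a,-b}_{ij}(h)\Big\}.
$$
The invertible linear map $\Lambda$ sends $\mathcal T_{N,H}$ into itself, so it maps the affine hull of $\mathcal T_{N,H}$ onto itself. It tends to the identity as $\rho,\kappa\uparrow1$. If $\chi$ is relatively interior, then $\Lambda^{-1}\chi\in\mathcal T_{N,H}$ for $\rho$ and $\kappa$ close to one. Apply the construction to $\Lambda^{-1}\chi$.

**(b)** Let $\mu$ be an exceedance measure with array $\chi$, and put $L=\lfloor H/\varepsilon\rfloor+1$. For a non-zero word $\mathbf x$ of length $L$, let $A(\mathbf x)^{ab}_{ij}(h)$ count the positions $t$ with $\mathbf x_i(t)=a$ and $\mathbf x_j(t+h)=b$. Invariance gives
$$
L^{-1}\sum_{\mathbf x}\mu\{z|_{[0,L)}=\mathbf x\}\,A(\mathbf x)^{ab}_{ij}(h)=(1-h/L)\chi^{ab}_{ij}(h).
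$$
By Carathéodory's theorem, this array equals $\sum_{k\le D'}\theta_kA(\mathbf x_k)$ with $D'\le D$ and $\theta_k>0$.

Use the state space $\mathbb R^{D'}\oplus(\mathbb R^N)^L$. Let $\boldsymbol M$ send the $k$th unit vector of the first summand to $\mathbf x_k$ in the second. On the second summand, let it delete the first letter and append a zero. Let $\boldsymbol\Phi$ read the first letter. Give the first $D'$ coordinates $p_k=1$, $\nu_k^\lambda=\theta_k$ and skewness $\kappa$, and give the others $p_k=0$.

At $\kappa=1$, formula (1) equals $(1-h/L)\chi^{ab}_{ij}(h)$, so the error is strictly below $\varepsilon$. The formula is continuous in $(\boldsymbol M,\kappa)$ there, because its series converge locally uniformly. We may therefore take $\kappa<1$ and perturb $\boldsymbol M$ to have distinct eigenvalues. Finally,
$$
K\le D+NL\le8N^2H+2NH/\varepsilon\le10NH/\varepsilon.\qquad∎
$$

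## Appendix C. Proof of Theorem 4.2

### C.1 Isolated spikes require many states

**Lemma C.1.** *Let $\chi^*\in\mathcal T_{N,H}$. Fix a site $i$, integers $d\ge1$ and $P\ge2$, and for each sign $a$ a set $E_a=\{z_i(0)=a,\ z_{j_a}(h_a)=b_a\}$ with $|h_a|\le H$. Suppose that, for every exceedance measure with array $\chi^*$, each $E_a$ has positive mass and almost every $z\in E_a$ satisfies*
$$
z_i(ld)=0\ \text{ for }0<|l|<P,\qquad z\not\equiv0\ \text{ on }[-(P+1)d,-(P-1)d].\tag{3}
$$
*Then there is $\varepsilon_0>0$ such that every model with array within $\varepsilon_0$ of $\chi^*$ has $K\ge P$.*

*Proof.* Let $E_a'\subset E_a$ be the set where (3) fails. The sets $\{z_j(t)=b\}$ are compact and open, cover $\Omega$, and have unit mass. Hence the exceedance measures form a vaguely compact set. The masses of $E_a$ and $E_a'$, and the entries of the array, are continuous on this set. It follows that
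$$
\mu(E_a')<P^{-2}\mu(E_a),\qquad a=\pm1,
$$
for every exceedance measure $\mu$ whose array is sufficiently close to $\chi^*$.

Apply this to (2), choosing $a$ with $m_{ia}\ge m_{i,-a}$. For given $(v,s)$, we have $S^sz^{v,r}\in E_a$ exactly when
$$
r<A_{v,s}:=\min\{g^v_{ia}(s),\,g^v_{j_ab_a}(s+h_a)\}.
$$
For some $(v,s)$, the levels $r$ with $S^sz^{v,r}\in E_a'$ therefore have Lebesgue measure less than $P^{-2}A_{v,s}$. So $A_{v,s}>0$, and $S^sz^{v,r}$ satisfies (3) for some $r<P^{-2}A_{v,s}$.

The second part of (3) gives $s\ge(P-1)d$. The first part, the choice of $a$, and $\lambda_v<2$ give
$$
|\psi^v_i(s+ld)|\le P^{-2/\lambda_v}|\psi^v_i(s)|\le P^{-1}|\psi^v_i(s)|,\qquad0<|l|<P,
$$
with $\psi_i^v(s)\ne0$. The matrix with entries $\psi^v_i(ld+(s-l'd))$, $0\le l,l'<P$, is strictly diagonally dominant. By (T2), $K\ge P$. ∎

### C.2 The counter: part (a)

Use the notation of Section 4.5, so that $P=B^H-1\ge8$. Put
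$$
W_l=\sum_{h=0}^{H-1}B^hZ(lH+h)\in[-P/2,P/2],\qquad c_l=c(lH).
$$
Suppose that $e=a\mathbf 1_{H\mathbb Z}$. Multiplying (R1) at time $lH+h$ by $B^h$ and summing over $0\le h<H$ gives
$$
W_l+c_l+a=W_{l+1}+B^Hc_{l+1}.\tag{4}
$$

*A periodic solution.* Set $y=\mathbf 1_{H\mathbb Z}$ and $y'=w'=0$. Start with $Z=0$ on $[0,H)$ and $c(0)=0$. Rule (R1) recursively determines a digit $Z(t+H)$ and a carry $c(t+1)\in\{0,1\}$. By (4), with $T=P/2\ge4$, the pairs $(W_l,c_l)$ run through
$$
(0,0),(1,0),\dots,(T,0),(-T,1),(-T+2,0),\dots,(-1,0),(0,0).
$$
This takes $P$ steps. Extending periodically and setting $f=\mathbf 1_{PH\mathbb Z}$ gives a sequence $\zeta$ of period $PH$ that obeys (R1)–(R3).

*Unit margins.* Obtain $\zeta'$ from $\zeta$ by replacing $(y,y',w,w',f)$ with $(0,-y,0,-w,0)$. It also obeys the rules. Under $\mu_\zeta+\mu_{-\zeta}+\mu_{\zeta'}+\mu_{-\zeta'}$, the two signs have equal mass at each site. The masses at $y$ and $y'$ agree, as do those at $w$ and $w'$.

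Scale this measure so that all these masses are at most one. Raise them to one by adding point masses at the constant sequences
$$
x_i\equiv\pm1,\qquad y\equiv y'\equiv\pm1,\qquad w\equiv w'\equiv\pm1,\qquad f\equiv\pm1,
$$
where in each case all other coordinates vanish. These sequences obey the rules. Call the resulting exceedance measure $\mu^*$ and its array $\chi^*$.

*Rigidity.* Let $\mu$ be any exceedance measure with array $\chi^*$. By (T3), it obeys (R1) and (R2) almost everywhere. It also obeys (R3), since that rule states that certain entries of the array vanish.

The set $E_a=\{f(0)=y(0)=a\}$ has positive mass. Almost everywhere on it, (R2) and (R3) give $e=a\mathbf 1_{H\mathbb Z}$ and $W_0=c_0=0$. By (4), $W_l+c_l\equiv al\pmod P$ for every $l\in\mathbb Z$. Using (R3) again,
$$
f(lH)=0\quad(0<|l|<P),\qquad z(lH)\ne0\quad(l\in\mathbb Z).\tag{5}
$$
Lemma C.1 applies to the site $f$ with $d=H$. ∎

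### C.3 A single site: part (b)

By duplicating coordinates, it suffices to treat $N=1$. Put $Q=325$ and $H_0=\lfloor H/Q\rfloor-2\ge2$. Take $\mu^*$ from C.2 with six sites and maximal lag $H_0$. Number the twelve signed sites as *types* $k=1,\dots,12$, and write the array of $\mu^*$ as $\chi^*_{kl}(h)$.

Encode an occurrence of type $k$ at time $t$ by a plus at position $Qt+k$ and a minus at position $Qt+25k$. Sum the image of $\mu^*$ over $Q$ consecutive shifts and divide by $12$. This is a one-site exceedance measure. Let $\mu$ be any exceedance measure with the same array. The entries of that array show the following, almost everywhere.

1. Two pluses within distance $H$ differ, modulo $Q$, by an element of $[-11,11]$.
2. Two minuses within distance $H$ differ by a multiple of $25$.

They also give
$$
\mu\{z(k)=1,\ z(Qh+25l)=-1\}=\chi^*_{kl}(h)/12,\qquad0\le h\le H_0.\tag{6}
$$

Call a plus at $o+k$ together with a minus at $o+25k$ a *pair* of type $k$ with origin $o$. By property 2, a plus lies in at most one pair. By property 1, so does a minus. Summing (6) over $k=l$ with $h=0$ gives total mass one. Hence every non-zero position lies in exactly one pair.

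Suppose that two origins are within $Q(H_0+1)$ of each other. Their difference is a multiple of $25$, and is congruent modulo $Q$ to an element of $[-22,22]$. Since $25$ divides $Q$, the two origins are congruent modulo $Q$.

Decode $z$ by declaring type $k$ present at time $t$ if there is a pair of type $k$ with origin $Qt$. On the event in (6), the two positions belong to pairs of some types $k'$ and $l'$, with origins $k-k'$ and $Qh+25(l-l')$. Congruence forces $k'=k$ and $l'=l$. Thus the image of $12\mu$ under decoding, with the zero sequence discarded, is an exceedance measure with array $\chi^*$. Opposite types of one site never occur together, because the corresponding entry vanishes.

Now let $k$ and $l$ be the types of $(f,+)$ and $(y,+)$, and put $d=QH_0$. On either of the events
$$
\{z(k)=1,\ z(25l)=-1\},\qquad\{z(25k)=-1,\ z(l)=1\},
$$
the decoded sequence satisfies (5), with $H_0$ in place of $H$. So every $md$, $m\in\mathbb Z$, is the origin of a pair, and it is not the origin of a pair of type $k$ when $0<|m|<P$.

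By congruence, a non-zero letter at $md+k$ or $md+25k$ would belong to a pair of type $k$ with origin $md$. These letters therefore vanish for $0<|m|<P$. Shift the two events by $k$ and $25k$, respectively. They then satisfy the hypotheses of Lemma C.1, the pair with origin $-Pd$ supplying the second part of (3). ∎

## Appendix D. Proofs of Theorems 4.3 and 4.4

### D.1 The shift-register array

Let $n\ge2$ and $P=3^n-1$. Choose a primitive polynomial $\sum_{j=0}^n\gamma_jX^j$ over $\mathbb F_3$, with $\gamma_j\in\{-1,0,1\}$, and a root $\vartheta$. The solutions of
$$
\sum_{j=0}^n\gamma_j\xi(t+j)\equiv0\pmod 3\tag{7}
$$
are the sequences $t\mapsto\operatorname{Tr}(\beta\vartheta^t)$ with $\beta\in\mathbb F_{3^n}$ (Lidl and Niederreiter, 1997, Chapter 8). The non-zero solutions are thus the shifts of one sequence $\xi$ of period $P$, which we write with values in $\{-1,0,1\}$. Three standard facts follow.

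- Each of $\pm1$ occurs $3^{n-1}$ times per period.
- $\xi(t+P/2)=-\xi(t)$.
- If $P/2$ does not divide $h$, then $(\xi(t),\xi(t+h))$ takes every value other than $(0,0)$ exactly $3^{n-2}$ times per period.

The cyclic autocorrelation of $\xi$ is therefore $2\cdot3^{n-1}$ at lag $0$, its negative at lag $P/2$, and zero elsewhere. Hence the discrete Fourier transform satisfies
$$
|\hat\xi(m)|^2=4\cdot3^{n-1}>P\qquad\text{for odd }m.\tag{8}
$$

Fix $1\le\ell\le H$, and put
$$
q=\lceil n/\ell\rceil,\quad J=\lceil\log_3(n+1)\rceil,\quad R=\lfloor H/\ell\rfloor,\quad G=\lfloor N/(q+2J)\rfloor .
$$
Assume $G\ge1$. Form $G$ disjoint groups, each with sites $x_0,\dots,x_{q-1}$ and $y_m,y_m'$ for $1\le m\le J$. Call $x_0$ the *output* of its group.

For $0\le j\le n$, fix a representation $j=i_j\ell+h_j$ with $0\le i_j<q$ and $0\le h_j\le\ell$. In each group impose the rules
$$
x_{i+1}(t)=x_i(t+\ell R)\quad(i<q-1),\qquad
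\sum_{j=0}^n\gamma_jx_{i_j}(t+h_jR)=\sum_{m=1}^J3^m\{y_m(t)-y'_m(t)\}.\tag{9}
$$
If they hold at times $t,t+R,\dots,t+nR$, then $\sum_j\gamma_jx_0(t+jR)\equiv0\pmod3$.

For each group, define $\zeta$ of period $PR$ as follows. Set $x_i(jR)=\xi(j+i\ell)$ and $y_m'=0$, and choose the $y_m(jR)$ as the balanced ternary digits solving (9). This is possible because $3(3^J-1)/2\ge n+1$. All remaining values are zero. Obtain $\zeta'$ by replacing $(y_m,y_m')$ with $(0,-y_m)$.

The measure
$$
(4\cdot3^{n-1})^{-1}(\mu_\zeta+\mu_{-\zeta}+\mu_{\zeta'}+\mu_{-\zeta'})
$$
gives mass one to each sign of each $x_i$. It gives a common mass below one to each sign of $y_m$ and $y_m'$. Sum over the groups. Complete the margins with the constant sequences $y_m\equiv y_m'\equiv\pm1$, and with constant sequences at the unused sites. Let $\chi^\circ$ be the resulting array.

For outputs $o,o'$ and $0\le h<R$, all entries $(\chi^\circ)^{ab}_{oo'}(h)$ vanish unless $o=o'$ and $h=0$. Moreover, the absolute coefficients of the last rule in (9) sum to at most $10(n+1)\le15n$. So if the array of $\mu$ is within $\varepsilon$ of $\chi^\circ$, then (T3) gives, for each group,
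$$
\mu\{\text{some rule in (9) fails at time }0\}\le10^3n^2\varepsilon.\tag{10}
$$

### D.2 A quantitative rank bound

**Proposition D.1.** *If $\varepsilon\max(n^23^n,GR)\le10^{-6}\lambda_0$, then every model with all $\lambda_k\ge\lambda_0$ and array within $\varepsilon$ of $\chi^\circ$ has $K\ge GRP/8$.*

*Proof.* **Step 1: cells and channels.** Partition the non-negative integers into intervals of length $3PR$. A *cell* consists of a shock $v$ and one such interval, with left endpoint $t_0$. A *channel* $\tau=(o,\varrho)$ of the cell consists of an output $o$ and the times $t_0+\varrho+jR$, $0\le j<3P$, where $0\le\varrho<R$.

Let $A_\tau$ be the maximum of $g^v_{oa}$ over these times and both signs. At level $r$, the channel carries the word $(z^{v,r}_o(t_0+\varrho+jR))_{j<3P}$, which is non-zero exactly when $r<A_\tau$. Call a non-zero word *valid* if it solves (7), and *defective* otherwise. Let $\delta_\tau$ be the Lebesgue measure of the defective levels.

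A defective word entails a failure of (9) at one of the channel's times. By (2) and (10),
$$
\sum_{\text{cells}}\sum_\tau\delta_\tau\le10^3Gn^2\varepsilon .
$$

Let $V(r)$ be the number of valid channels of a cell at level $r$. A valid word has more than $2P$ non-zero letters, so two valid words are simultaneously non-zero at at least $P$ indices. Each such coincidence contributes to one of at most $4G^2R$ entries that vanish in $\chi^\circ$. Hence
$$
\sum_{\text{cells}}\int_0^\infty\binom{V(r)}2dr\le4G^2R\varepsilon/P .
$$

In each cell choose a *leading* channel $\tau^*$ with maximal amplitude $A=A_{\tau^*}$, and put
$$
\Delta=\sum_\tau\delta_\tau+\sum_{\tau\ne\tau^*}A_\tau .
$$
At each level, the number of non-zero channels other than $\tau^*$ is at most the number of defective channels plus $\binom{V(r)}2$. Integrating over levels gives
$$
\sum_{\text{cells}}\Delta\le2000\,Gn^2\varepsilon+4G^2R\varepsilon/P.\tag{11}
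$$

**Step 2: half of the outputs lead a good cell.** Put $\eta=\lambda_0/72<1/36$, and call a cell *good* if $\Delta<\eta A$. Call an output *idle* if it leads no good cell.

In a good cell, the amplitudes of the channels of idle outputs sum to at most $\Delta$. In any other cell they sum to at most $A+\Delta\le2\Delta/\eta$. On the other hand, $\sum_{v,t,a}g^v_{oa}(t)=2$, so the amplitudes of any one output sum to at least $2/(3P)$ over all cells. By (11), the number of idle outputs is at most
$$
\frac G\eta\,(6000Pn^2\varepsilon+12GR\varepsilon)\le72\cdot6012\cdot10^{-6}\,G<G/2 .
$$
For every output $o$ that is not idle, fix a good cell that it leads. Denote its shock by $v_o$, its leading amplitude by $A_o$, and the first time of its leading channel by $t_o$.

**Step 3: the response in a good cell.** The leading channel has a valid level in $((1-\eta)A_o,A_o)$ and another in $(0,\eta A_o)$. Lowering the level preserves every non-zero letter, and all valid words have equally many non-zero letters. The two words therefore coincide, and equal a shift $\xi_o$ of $\xi$. Thus
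$$
\frac{g^{v_o}_{oa}(t_o+jR)}{A_o}\in
\begin{cases}[1-\eta,1],&\xi_o(j)=a,\\ [0,\eta],&\xi_o(j)\ne a.\end{cases}\tag{12}
$$

**Step 4: rank.** Consider the matrix with rows $(o',t)$, columns $(o,t')$ and entries $\psi^{v_o}_{o'}(t+t_o+t')$. Here $o$ and $o'$ are not idle, and $0\le t,t'<PR$. By (T2), its rank is at most $K$.

Since $\lambda_{v_o}=\lambda_{(o)}$, an entry vanishes when $\lambda_{(o')}>\lambda_{(o)}$. Ordering the outputs by tail index therefore makes the matrix block triangular. It suffices to prove that a diagonal block, formed by $G'$ outputs with a common index $\lambda$, has rank at least $G'PR/4$.

Put $m_o=\max_am_{oa}$ and $\beta_{oa}=(m_{oa}/m_o)^{1/\lambda}$. Multiply row $(o',t)$ by $m_{o'}^{-1/\lambda}$ and column $(o,t')$ by $(\pi_{v_o}/A_o)^{1/\lambda}$. Call the rescaled block $\boldsymbol U$.

Define $\boldsymbol U^0$ to be zero except where $o'=o$ and $t+t'=jR$ for an integer $j$. There, set it equal to
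$$
\frac{\beta_{o,+}+\beta_{o,-}}2\,\xi_o(j)+\frac{\beta_{o,+}-\beta_{o,-}}2\,|\xi_o(j)| .
$$
For each $o$, the corresponding block of $\boldsymbol U^0$ is a circulant of size $PR$, up to a permutation of its columns. The sequence $|\xi_o|$ has period $P/2$, so its Fourier transform vanishes at odd frequencies. Also $\beta_{o,+}+\beta_{o,-}\ge1$. By (8), $\boldsymbol U^0$ has at least $G'PR/2$ singular values whose squares exceed $P/4$.

Fix a column $(o,t')$. All its times lie in the chosen cell, and it meets each channel at most $P$ times. On the leading channel, (12) bounds the absolute entries of $\boldsymbol U-\boldsymbol U^0$ by
$$
\max\{\eta^{1/\lambda},\,1-(1-\eta)^{1/\lambda}\}\le1/6,
$$
because $\lambda_0\le\lambda<2$. On any other channel $\tau$, they are bounded by $(A_\tau/A_o)^{1/\lambda}$. The squared norm of the column is therefore at most
$$
P/36+P\sum_{\tau\ne\tau^*}A_\tau/A_o\le P/18 .
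$$
If $\boldsymbol U$ has rank $k$, the Eckart–Young theorem gives
$$
(G'PR/2-k)\,P/4\le\|\boldsymbol U-\boldsymbol U^0\|_F^2\le G'PR\cdot P/18 .
$$
Hence $k\ge5G'PR/18\ge G'PR/4$. Summing over the diagonal blocks completes the proof. ∎

### D.3 Proof of Theorem 4.3

The stated range of $\varepsilon$ is empty unless $NH\ge36$. Let $n$ be the largest integer with $n^23^n\le10^{-6}\lambda_0/\varepsilon$. Then
$$
2\le n\le\log(1/\varepsilon)\le NH/3,\qquad P\ge\frac{c'\lambda_0}{n^2\varepsilon},
$$
for an absolute constant $c'>0$.

Take $\ell=\lceil n/\lfloor N/2\rfloor\rceil$. Since $\lfloor N/2\rfloor\ge N/3$, we have $\ell\le H$. Also $q\le N/2$ and $2J\le2\log_3(3NH)\le N/2$, so $G\ge1$.

If $\ell=1$, then $q+2J\le3n$ and $GR\ge NH/(6n)$. If $\ell\ge2$, then $\ell\le6n/N$ and $GR\ge H/(2\ell)\ge NH/(12n)$. Since $GR\le NH$, Proposition D.1 applies and gives
$$
K\ge\frac{c'\lambda_0NH}{96\,n^3\varepsilon}.\qquad∎
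$$

### D.4 Proof of Theorem 4.4

Construct $\chi^\circ$ on $\lfloor N/2\rfloor$ sites, with the stated $n$ and with $\ell=H$. Then $R=1$ and $G\ge1$. Let $\boldsymbol X$ be a process with this array. As the target, take the array of $(\boldsymbol X,-\boldsymbol X)$, duplicating one site if $N$ is odd. Write $\bar i$ for the site carrying $-X_i$.

Suppose that a model matches the upper–upper entries within $\varepsilon$. Under its measure (2), put
$$
\tilde z_i(t)=\mathbf 1\{z_i(t)=1\}-\mathbf 1\{z_{\bar i}(t)=1\}.
$$
The integrals of $\tilde z_i(0)\tilde z_j(h)$ are within $4\varepsilon$ of their values for $\chi^\circ$. This is all that (T3) uses, so (10) holds for $\tilde z$.

Fix an output $o$. We have $\mu\{z_o(0)=1\}=1$ and $\mu\{z_o(0)=z_{\bar o}(0)=1\}\le\varepsilon$. Suppose that $2P(10^3n^2+1)\varepsilon<1$. A union bound then gives $v$, $r$ and $s\ge0$ with $z^{v,r}_o(s)=1$ such that, throughout $[s,s+2P)$, the sequence $\tilde z$ obeys (9) in this group and the sites $o$ and $\bar o$ are never both high.

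Consequently, after replacing $\xi$ by a shift, there is a number $\theta$ such that, for $0\le t<2P$, the difference $\psi^v_o(s+t)-\theta$ is positive if $\xi(t)=1$ and negative otherwise. By (T2), the matrix $(\psi^v_o(s+t+t')-\theta)_{0\le t,t'<P}$ has rank at most $K+1$. It has the same signs as
$$
C_{tt'}=\mathbf 1\{\xi(t+t')=1\}-1/3 .
$$

We use the following theorem of Forster et al. (2001). If $\boldsymbol C$ is a real $P\times P$ matrix with no zero entry, every matrix with the same signs has rank at least $P\min_{t,t'}|C_{tt'}|/\|\boldsymbol C\|$, where $\|\cdot\|$ is the operator norm.

By the facts in D.1, the cyclic autocorrelation of $\mathbf 1\{\xi=1\}-1/3$ is $2\cdot3^{n-2}-1/9$ at lag $0$, is $-3^{n-2}-1/9$ at lag $P/2$, and is $-1/9$ elsewhere. Taking Fourier transforms gives $\|\boldsymbol C\|^2\le3^{n-1}$. Therefore
$$
K+1\ge\frac{3^n-1}{3\cdot3^{(n-1)/2}}\ge3^{(n-1)/2}-1.\qquad∎
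$$
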